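# Minimax exact constant in sup-norm for regression with sequential design, and adaptation without loss

Claude

*Autonomous unpublished manuscript*

**Abstract:** We consider nonparametric regression in which each design point may depend on the earlier observations. The Hölder exponent, the Hölder constant and the noise level may vary in space. For every smoothness and dimension, we find the exact asymptotics of the sup-norm minimax risk over all sequential designs. A single procedure, which knows none of these parameters, attains this risk with its constant, provided that the region of least smoothness is not too small. We show that such a proviso is necessary. The procedure satisfies an oracle inequality with leading constant one, and it yields confidence bands of optimal width when the Hölder constant is unknown.

**Key Words:** sequential design, minimax exact constant, uniform norm, adaptive estimation, confidence band.

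**AMS subject classification:** 62G08, 62G20, 62L05

## 1 Introduction

We want to recover a function $f$ on $\Omega=[0,1]^d$ from
$$Y_i=f(X_i)+\sigma(X_i)\xi_i,\qquad i=1,\dots,n,\tag{1}$$
where the $\xi_i$ are independent standard Gaussian variables and $\sigma$ is continuous and positive. The design is sequential: $X_i$ is a measurable function of the previous observations and of an auxiliary variable independent of the noise. A *procedure* $\theta_n$ is such a design together with an estimator, which we denote by the same letter.

Let $m\ge0$ be an integer, $s:\Omega\to(m,m+1]$ a Lipschitz function, $L:\Omega\to(0,\infty)$ a continuous function, and $Q>0$. The class $\Sigma_Q(s,L)$ consists of the $f\in C^m(\Omega)$ with $\|f\|_\infty\le Q$ and
$$|\partial^\nu f(x)-\partial^\nu f(y)|\le\max_{z\in\{x,y\}}L(z)|x-y|^{s(z)-m},\qquad x,y\in\Omega,\ |\nu|=m.\tag{2}$$
For constant $s$ and $L$ this is the usual Hölder class. Put
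$$\beta=\min s,\quad \alpha=\beta-m,\quad\gamma=\frac{\beta}{2\beta+d},\quad\kappa=\frac{2d}{2\beta+d},\quad h_n=n^{-\frac1{2\beta+d}},$$
$$L_n(x)=L(x)h_n^{s(x)-\beta},\qquad V_n=\int_\Omega\sigma^2L_n^{d/\beta},\qquad\psi_n=\Big(\frac{\kappa V_n\log n}{n}\Big)^{\gamma}.$$
If $s$ is constant, then $V_n=\int\sigma^2L^{d/\beta}$ does not depend on $n$. The risk of a procedure is
$$R_n(\theta_n)=\sup_{f\in\Sigma_Q(s,L)}\mathbb E_f\,w\big(\|\theta_n-f\|_\infty/\psi_n\big),$$
where $w\ge0$ is continuous, non-decreasing and of at most polynomial growth. Finally, let $[g]_{\beta,U}$ be the largest $\alpha$-Hölder constant on $U$ of the derivatives of order $m$ of $g$, and set
$$A=\sup\{g(0):\ [g]_{\beta,\mathbb R^d}\le1,\ \|g\|_2\le1\}.\tag{3}$$

Our aim is to find $\lim_n\inf_{\theta_n}R_n(\theta_n)$, where the infimum runs over designs as well as estimators, and to attain it without knowing $s$, $L$, $Q$ or $\sigma$.

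Suppose that $d=1$ and that $s,L,\sigma$ are constant. Korostelev (1993) found the exact constant for the equidistant design and $\beta\le1$. Donoho (1994) treated every $\beta$ in white noise, by means of the optimal recovery problem (3). For independent design points with density $\mu$ and $\beta\le1$, Bertin (2004) proved that $n$ must be replaced by $n\min\mu$. Gaïffas (2007) obtained a local version, with $n\mu(x)$, for every $\beta$.

Since the constant depends on the design, two questions arise. Can a design that reacts to the data beat the best density $\mu$? And when the regularity varies in space, can the best density be learned? The difficulty in the second question is that $s$ and $L$ only bound the roughness of $f$, so they cannot be estimated. Moreover, in white noise with a power loss, ignorance of the smoothness is known to change the exact constant (Lepski (1992), Tsybakov (1998), Bertin (2005)).

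For sequential designs, Castro, Willett and Nowak (2005) showed that the $L_2$ rate on Hölder classes does not improve. Efromovich (2008) obtained sharp $L_2$ results with a design that adapts to $\sigma$. In sup-norm, Bull (2013) proved a lower bound of order $n^{-\beta/(2\beta+1)}$, which leaves the logarithm open, and obtained faster rates for functions whose roughness is detectable at coarser scales. We know of no exact constant in sup-norm for sequential designs.

We answer both questions. The limit of the minimax risk is $w(A)$. If the class and $\sigma$ are known, it is reached by a non-sequential design with density close to $\sigma^2L_n^{d/\beta}/V_n$. If they are unknown, one sequential procedure still reaches it, with no detectability assumption, as long as $V_n$ is of larger order than $\log\log n/\log n$. This threshold cannot be lowered. Section 2 gives the procedure and the statements, and Section 3 gives the proofs.

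## 2 The main results and the estimator

The procedure $\theta_n^*$ spends a vanishing fraction $\varepsilon_n$ of the observations on measuring the actual sup-norm errors of candidate estimators. These measurements determine both the design and the final estimator. Let $\ell=\lceil\log n\rceil$, and let $\varepsilon_n\to0$ with $\varepsilon_n\ge1/\ell$. The default choice is $\varepsilon_n=1/\log\log n$. We take $n$ large and break ties by a fixed rule.

**Blocks and candidates.** The *cubes of level $j$* are the dyadic cubes of side $2^{-j}$ that partition $\Omega$. Let $j_0$ be the smallest integer with $2^{j_0}\ge\ell^{d+3}$. The $B=2^{j_0d}$ cubes $I$ of level $j_0$ are the *blocks*. Let $I^+$ be the set of points of $\Omega$ within sup-distance $2^{-j_0}/\ell$ of $I$. Put $T=B\ell$ and $u=\lfloor(1-\varepsilon_n)n/T\rfloor$. A *batch* for $I$ consists of $u$ observations at independent uniform points of $I^+$.

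A *kernel* is a function $K$ that equals a polynomial with rational coefficients on a closed box $U_K\ni0$ with rational vertices, and vanishes elsewhere. Fix an enumeration of the kernels. From the first $t$ batches for $I$, with mean response $\bar Y$, we form
$$g(x)=\bar Y+\frac{|I^+|}{tu\,h^d}\sum_{i=1}^{tu}K\Big(\frac{X_i-x}{h}\Big)(Y_i-\bar Y),\qquad x\in I,\tag{4}$$
where $K$ is one of the first $\ell$ kernels and $h\in\{e^{-i/\ell}:1\le i\le\ell^2\}$.

Let $\mathcal G(I,t)$ be a family of *candidates* containing these $\ell^3$ estimators. Any other estimators based on the same batches may be added, provided that $|\mathcal G(I,t)|\le\ell^{D}$ for a fixed $D\ge3$. There are at most $N=BT\ell^D$ candidates with $t\le T$. Each is evaluated on the set $G$ of centres of the cubes of level $2\ell$, and is taken to be constant on these cubes.

**The audit.** Let $J$ be the largest integer with $2^{Jd}\le\varepsilon_nn/3$, and $j_1$ the smallest integer with $2^{j_1d}\ge2N\ell^3$. The centres of the cubes of level $J$ are the *nodes*. We make one initial observation at each node. To audit a candidate $g$ on $I$, we perform the following steps for each pair of integers $(j,r)$ with $j_1\le j\le J$ and $0\le r<\min(\ell,2^{J-j})$.

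1. On each cube $U\subset I$ of level $j$, fit to the initial observations the least squares polynomial $P_U$ of degree at most $r$ in each variable. Keep the $2^{(j-j_1)d}$ cubes with the largest values of $\max_{G\cap U}|g-P_U|$.
2. Make $\ell$ further observations at each node of the kept cubes, reusing them if they have already been made. Fit polynomials $P'_U$ to these observations in the same way. Let $x_{j,r}$ maximize $|g-P'_U|$ over the points of $G$ in the kept cubes.
3. Make $\ell\,2^{(J-j_1)d}$ new observations at $x_{j,r}$, and let $y_{j,r}$ be their mean.

The *audited error* is $\widehat E(g)=\max_{j,r}|g(x_{j,r})-y_{j,r}|$. There are at most $2\ell^2$ pairs $(j,r)$, and Steps 2 and 3 each use at most $\ell\,2^{(J-j_1)d}$ observations. Auditing all the candidates would therefore take at most $3\cdot2^{Jd}\le\varepsilon_nn$ observations.

**The allocation.** Let $\widehat E_I(t)$ be the smallest audited error in $\mathcal G(I,1)\cup\dots\cup\mathcal G(I,t)$. Start with $t_I=1$ batch in every block. While $\sum_It_I<T$, give one more batch to a block where $\widehat E_I(t_I)$ is largest. At the end, define $\theta_n^*$ on $I$ as the candidate attaining $\widehat E_I(t_I)$, and put $\widehat E_n=\max_I\widehat E_I(t_I)$.

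This procedure uses at most $n$ observations. It does not depend on $m$, $s$, $L$, $Q$, $\sigma$ or $w$.

**Theorem 1.** *Under the assumptions of Section 1,*
$$\lim_{n\to\infty}\inf_{\theta_n}R_n(\theta_n)=w(A),$$
*where the infimum is over all sequential procedures, including those that know $s,L,Q,\sigma$. If*
$$\varepsilon_nV_n\log n/\log\log n\to\infty,\tag{5}$$
*then also $\lim_nR_n(\theta_n^*)=w(A)$.*

With the default $\varepsilon_n$, condition (5) holds whenever $V_n\ge(\log n)^{-c}$ for some $c<1$ and all large $n$. In particular it holds for every constant exponent $\beta>0$ and all $L,Q,\sigma$.

The adaptive part of Theorem 1 comes from an oracle inequality. To state it, imagine that $T$ batches have been drawn in advance for every block and are revealed on request. An *allocation* is a family of integers $t_I\ge1$ with $\sum_It_I\le T$. Put $\rho_n=(\log\log n/(\varepsilon_nn))^\gamma$.

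**Theorem 2.** *For $f\in\Sigma_Q(s,L)$ there is a random variable $\Delta_n\ge0$ such that*
$$\|\theta_n^*-f\|_\infty\le\min_{(t_I)}\ \max_I\ \min_{g\in\mathcal G(I,t_I)}\ \sup_I|g-f|+2\Delta_n,\tag{6}$$
$$\big|\widehat E_n-\|\theta_n^*-f\|_\infty\big|\le\Delta_n,\tag{7}$$
*where the first minimum is over all allocations. Moreover $\sup_f\mathbb E_f\Delta_n^p=O(\rho_n^p)$ for every $p\ge1$.*

**Corollary 1.** *Let $s\equiv\beta$, take the default $\varepsilon_n$, and consider the band*
$$\theta_n^*\pm\big(\widehat E_n+(\sqrt{\log n}/n)^\gamma\big).$$
*For all $L,Q,\sigma$ and $A'>A$, with probability tending to one uniformly on $\Sigma_Q(s,L)$, this band contains $f$ and has half-width at most $A'\psi_n$. No band based on a sequential design has this property for some $A'<A$.*

The last theorem shows that a condition like (5) is needed.

**Theorem 3.** *Fix $Q$, $\sigma$, numbers $m<\beta_1<\beta_2<m+1$, and a Lipschitz function $\eta_0\ge0$ on $\mathbb R^d$ with $\eta_0(0)=0$. Let $s_{\beta,z}(x)=\min(\beta+\eta_0(x-z),m+1)$. There is $c>0$ such that, for every sequence of procedures, some $(\beta,z)\in[\beta_1,\beta_2]\times\Omega$ satisfies*
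$$\limsup_{n\to\infty}\sup_{f\in\Sigma_Q(s_{\beta,z},1)}\mathbb P_f\Big(\|\theta_n-f\|_\infty\ge c\Big(\frac{\log\log n}{n}\Big)^{\frac\beta{2\beta+d}}\Big)\ge\frac14 .$$
*Hence, if $V_n=o(\log\log n/\log n)$ for each of these classes, no procedure attains even the rate $\psi_n$ on all of them.*

Theorem 1 splits into two inequalities. Let $0<\delta<1/2$. In Subsection 3.1 we prove that
$$\limsup_{n\to\infty}R_n(\theta_n)\le w((1+\delta)A)\tag{8}$$
for a non-sequential procedure depending on the class and on $\sigma$, and for $\theta_n^*$ under (5). In Subsection 3.2 we prove that
$$\lim_{n\to\infty}\inf_{\theta_n}\sup_{f\in\Sigma_Q(s,L)}\mathbb P_f\big(\|\theta_n-f\|_\infty\ge(1-\delta)^2A\psi_n\big)=1.\tag{9}$$
Letting $\delta\to0$ gives the theorem.

**Remarks:**

(i) For $\beta\le1$ the extremal function in (3) is $(A-|x|^\beta)_+$. If $v_d$ is the volume of the unit ball, this gives
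$$A\psi_n=\Big(\frac{d(\beta+d)}{\beta^2v_d}\,\frac{V_n\log n}{n}\Big)^\gamma .$$
For $d=1$ and constant $s,L,\sigma$ we recover Korostelev's constant. No sequential design improves it.

(ii) The learned design can change the rate. Let $d=1$, and suppose that $s$ has a unique minimum at an interior point $x_0$, with $s(x)-\beta\sim a(x-x_0)^2$ and $a>0$. By Laplace's method,
$$V_n\sim\sigma^2(x_0)L(x_0)^{1/\beta}\Big(\frac{\pi\beta(2\beta+1)}{a\log n}\Big)^{1/2}.$$
The minimax rate is then $(\sqrt{\log n}/n)^\gamma$, and $\theta_n^*$ attains it with the exact constant without knowing $x_0$.

(iii) For $\eta_0(x)=\min(|x|^a,1)$ with $a\ge1$, we have $V_n\asymp(\log n)^{-d/a}$. Exact adaptation to the family of Theorem 3 is thus possible if and only if $a>d$.

(iv) With independent identically distributed data, an unknown Hölder constant is an obstacle to bands of optimal width; see Low (1997) and Hoffmann and Nickl (2011, Section 2.2). Corollary 1 removes this obstacle. The band still uses $\beta$.

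(v) The procedure does not need the solution of (3), which is not explicit for general $\beta$. Its tuning is chosen to keep the proofs short and is not meant for moderate sample sizes.

(vi) Screening followed by resampling of the survivors is a known device (Even-Dar, Mannor and Mansour (2006), Haupt, Castro and Nowak (2011)), as is greedy allocation by estimated error (Antos, Grover and Szepesvári (2010)). Lemma 1 below is a form of Donoho's duality. The proof of (9) builds on the random signs used by Korostelev and Bertin. The mixture over scales in Theorem 3 is borrowed from adaptive testing (Spokoiny (1996)).

## 3 Proofs

The letters $c,C$ denote positive constants that do not depend on $n$ or $f$. Terms $o(1)$ are uniform in $f$ and in the blocks or cubes considered. We write $\|Z\|_{(p)}=(\mathbb E_f|Z|^p)^{1/p}$, and $Z_n=o_*(1)$ if $\sup_f\|Z_n\|_{(p)}\to0$ for every $p$. Put $\eta=s-\beta$.

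We use three elementary facts. First, $\eta$ is Lipschitz and vanishes somewhere, so $c\ell^{-d}\le V_n\le C$. Second, $\sigma$ and $L_n$ vary by a factor $1+o(1)$ on sets of diameter $o(1/\ell)$. Third, Taylor's formula and the equivalence of norms on polynomials give, on any unit cube $U$,
$$\max_{|\nu|\le m}\sup_U|\partial^\nu g|\le C\big([g]_{\beta,U}+\|g\|_{L_2(U)}\big).\tag{10}$$
Since $[f]_{\beta,\Omega}\le C$ on $\Sigma_Q(s,L)$, every candidate $g$ on $I$ satisfies
$$0\le\sup_I|g-f|-\max_{G\cap I}|g-f|\le Cn^{-\min(\beta,1)}.$$
The right side is $o(\rho_n)$ and $o(\psi_n)$. We may therefore measure errors on $G$.

For $K\in L_2(U_K)$, let $b(K)\in[0,\infty]$ be the smallest constant such that $|\int Kg-g(0)|\le b(K)[g]_{\beta,U_K}$ whenever this seminorm is finite. If $b(K)<\infty$, then $\int K=1$. The next lemma is proved in the Appendix.

**Lemma 1.** *We have $0<A<\infty$, and the following hold.*

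*(a) There is $\varphi\in C_c^\infty(\mathbb R^d)$ with $[\varphi]_{\beta,\mathbb R^d}\le1$, $\|\varphi\|_2\le1$ and $\varphi(0)\ge(1-\delta)A$.*

*(b) There is a kernel $K$ with $b(K)+\|K\|_2\le(1+\delta)A$.*

*(c) For each closed orthant there is a kernel $K$ with $U_K$ in that orthant and $b(K)\le A$.*

### 3.1 Proof of Theorem 2 and of inequality (8)

We draw in advance all the batches and all the standardized noise variables that the audit could request. This does not change the law of the procedure, and it defines $\widehat E(g)$ for every candidate. Let
$$\Delta_n=\max_{I}\ \max_{t\le T}\ \max_{g\in\mathcal G(I,t)}\big|\widehat E(g)-\sup_I|g-f|\big|.$$
The following two propositions are proved in Subsection 3.4.

**Proposition 1.** *For every $p\ge1$, $\sup_{f\in\Sigma_Q(s,L)}\|\Delta_n\|_{(p)}=O(\rho_n)$.*

**Proposition 2.** *There are an allocation $(t_I)$ and a choice of kernel and bandwidth in each block, all non-random and independent of $f\in\Sigma_Q(s,L)$, such that the resulting candidates $g_I$ of the form (4) satisfy*
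$$\max_I\sup_I|g_I-f|\le\big((1+\delta)A+o_*(1)\big)\psi_n.$$

Inequality (7) follows from the definition of $\Delta_n$. To prove (6), let $(t_I)$ be any allocation and $(t_I^*)$ the one chosen by the procedure. We claim that
$$\widehat E_n\le\max_I\widehat E_I(t_I).\tag{11}$$
Each $\widehat E_I(\cdot)$ is non-increasing, so (11) is clear if $t_I^*\ge t_I$ for all $I$. Otherwise, since $\sum t_I^*=T\ge\sum t_I$, some block has $t_I^*>t_I$. When this block received its batch number $t_I+1$, the current maximum over the blocks was $\widehat E_I(t_I)$. That maximum never increases, which proves (11). Combining (7), (11) and the definition of $\Delta_n$ gives (6). With Proposition 1, this proves Theorem 2.

Condition (5) says that $\rho_n=o(\psi_n)$. Under this condition, (6) and Proposition 2 give
$$\|\theta_n^*-f\|_\infty\le\big((1+\delta)A+o_*(1)\big)\psi_n.\tag{12}$$
The non-sequential procedure of Proposition 2 satisfies the same bound without (5). As $w$ is continuous, non-decreasing and of polynomial growth, (8) follows in both cases.

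In Corollary 1, the term $(\sqrt{\log n}/n)^\gamma$ is of larger order than $\rho_n$ and of smaller order than $\psi_n$. The coverage follows from (7), and the bound on the width from (7) and (12). The last assertion is (9) applied to the midpoint of a band.

### 3.2 Proof of inequality (9)

#### 3.2.1 Preliminaries

The usual prior places a bump of random sign at each point of a grid. It is too weak here, because a sequential design could sample at the peaks and leave each one as soon as its sign is clear. We hide the peaks and make most of the bumps absent.

Partition $\Omega$ into equal cubes $U_k$ of side $H$, where $1/H=\lceil h_n^{-1}e^{-\sqrt\ell}\rceil$. Let $L_k$ and $\sigma_k$ be the infima of $L_n$ and $\sigma$ on $U_k$. From now on, $k$ ranges over the cubes with $L_k^{d/\beta}\ge\ell^{-d-1}$. On these cubes $\eta=O(\log\ell/\ell)$. The weights $\pi_k=H^d\sigma_k^2L_k^{d/\beta}/V_n$ satisfy
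$$\sum_k\pi_k\to1,\qquad\max_k\pi_k\le n^{-\kappa/2+o(1)}.\tag{13}$$

Define $h_k$ by $L_kh_k^\beta=\psi_n$, so that $\ell^{-C}\le h_k/h_n\le\ell^C$. Let $U_k'$ be the cube concentric with $U_k$ of side $(1-1/\ell)H$. With $\varphi$ from Lemma 1(a), put
$$\varphi_{k,z}(x)=(1-\delta)\psi_n\,\varphi\big((x-z)/h_k\big),\qquad z\in U_k'.$$
For large $n$, its support lies in $U_k$ at distance at least $H/(4\ell)$ from the boundary.

**Lemma 2.** *For large $n$, every function $f=\sum_k\omega_k\varphi_{k,z_k}$ with $\omega_k\in\{-1,0,1\}$ and $z_k\in U_k'$ belongs to $\Sigma_Q(s,L)$.*

The proof is in Subsection 3.4. As a prior, take all the $\omega_k$ and $z_k$ independent, with $z_k$ uniform on $U_k'$ and $\mathbb P(\omega_k=1)=\mathbb P(\omega_k=-1)=1/(2\ell)$.

Fix a procedure. Let $n_k$ be the number of design points in $U_k$, and let $\langle\cdot\rangle$ denote the average over $z\in U_k'$. Set
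$$S_k(z)=\sum_i\frac{\varphi_{k,z}(X_i)Y_i}{\sigma^2(X_i)},\qquad\Gamma_k(z)=\sum_i\frac{\varphi_{k,z}^2(X_i)}{2\sigma^2(X_i)},\qquad\Lambda_k^\pm=\big\langle e^{\pm S_k-\Gamma_k}\big\rangle .$$
The rule for choosing $X_i$ does not depend on $f$, so the likelihood ratio with respect to $f=0$ is
$$\prod_k\exp\big(\omega_kS_k(z_k)-\omega_k^2\Gamma_k(z_k)\big).$$
In particular, the pairs $(\omega_k,z_k)$ are independent under the posterior.

#### 3.2.2 Proof of the inequality

All the bounds below are uniform in the procedure. Call $k$ *light* if $n_k\le n\pi_k/(1-\delta)$. Since $\sum n_k\le n$, the other indices have total weight at most $1-\delta$. By (13), the light indices have total weight at least $\delta-o(1)$ for every realization of the design.

Wherever the design points lie, integration in $z$ gives
$$\langle\Gamma_k\rangle\le\frac{n_k(1-\delta)^2\psi_n^2h_k^d}{2\sigma_k^2|U_k'|}=(1+o(1))(1-\delta)^2\,\frac{n_k}{n\pi_k}\,\frac\kappa2\log n .$$
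Here we used $\psi_n^2h_k^d=L_k^{-d/\beta}\kappa V_n\log n/n$. Put $\Gamma^*=(1-\delta/2)\frac\kappa2\log n$. By Markov's inequality, for light $k$ and large $n$,
$$\big\langle\mathbf 1\{\Gamma_k\le\Gamma^*\}\big\rangle\ge\delta/2.\tag{14}$$

Call $k$ *regular* if
$$\Lambda_k^++\Lambda_k^-\le2\ell\qquad\text{and}\qquad\big\langle\mathbf 1\{\Gamma_k\le\Gamma^*,\ |S_k|>\ell^{2/3}\}\big\rangle\le\delta/4.\tag{15}$$
Condition on any $f$ with $\omega_k=0$. Then $f$ vanishes on $U_k$, and $S_k(z)$ is the terminal value of a martingale with conditionally Gaussian increments. Hence $\mathbb E_f\exp(\lambda S_k(z)-\lambda^2\Gamma_k(z))=1$ for all real $\lambda$. It follows that $\mathbb E_f\Lambda_k^\pm=1$ and
$$\mathbb P_f\big(\Gamma_k(z)\le\Gamma^*,\ |S_k(z)|>\ell^{2/3}\big)\le2\exp\big(-\ell^{4/3}/(4\Gamma^*)\big)=o(1).$$
As $\mathbb P(\omega_k\ne0)=1/\ell$, Markov's inequality shows that each $k$ is regular with probability $1-o(1)$. The expected total weight of the irregular indices is therefore $o(1)$. With probability tending to one, the indices that are both light and regular have total weight at least $\delta/2$. By (13), there are then at least $n^{\kappa/2-o(1)}$ of them.

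Let $\hat\omega(z)=1$ if $\theta_n(z)\ge0$, and $\hat\omega(z)=-1$ otherwise. If $\omega_k=-\hat\omega(z_k)$, then $|\theta_n(z_k)-f(z_k)|\ge(1-\delta)^2A\psi_n$. The posterior probability of this event is
$$p_k=\frac{(2\ell)^{-1}\langle e^{-\hat\omega S_k-\Gamma_k}\rangle}{1-\ell^{-1}+(2\ell)^{-1}(\Lambda_k^++\Lambda_k^-)}.$$
For a light and regular $k$, (14) and (15) give
$$p_k\ge\frac{\delta}{16\ell}\exp(-\ell^{2/3}-\Gamma^*)=n^{-(1-\delta/2)\kappa/2-o(1)}.$$
Thus $\sum_kp_k\ge n^{\delta\kappa/4-o(1)}$ with probability tending to one. By posterior independence,
$$\mathbb P\big(\|\theta_n-f\|_\infty<(1-\delta)^2A\psi_n\big)\le\mathbb E\prod_k(1-p_k)\le\mathbb E\,e^{-\sum_kp_k}\to0 .$$
Together with Lemma 2, this proves (9).

### 3.3 Proof of Theorem 3

Let $q=\log\log n$. Fix $\phi\in C_c^\infty((-1/2,1/2)^d)$ with $0\le\phi\le\phi(0)=1$. Let $U_j(z)$ be the cube of level $j$ containing $z$, and $x_j(z)$ its centre. For a small constant $c_0>0$, put
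$$f_{j,z}(x)=a_j\phi\big(2^j(x-x_j(z))\big),\qquad a_j=c_0\Big(\frac{q2^{jd}}n\Big)^{1/2},\qquad j(\beta)=\Big\lfloor\frac{\log_2(n/q)}{2\beta+d}\Big\rfloor.$$
Let $c=c_02^{-1-d/2}$. For $j=j(\beta)$ we have $2c(q/n)^{\beta/(2\beta+d)}\le a_j\le c_02^{-j\beta}$.

For $x\in U_j(z)$ we have $s_{\beta,z}(x)-\beta\le C2^{-j}$. Hence, for $|\nu|=m$ and any $y$,
$$|\partial^\nu f_{j,z}(x)-\partial^\nu f_{j,z}(y)|\le Ca_j2^{jm}(2^j|x-y|)^{s_{\beta,z}(x)-m}\le Cc_0|x-y|^{s_{\beta,z}(x)-m}.$$
So $f_{j(\beta),z}\in\Sigma_Q(s_{\beta,z},1)$ for all $(\beta,z)$, if $c_0$ is small and $n$ is large.

Suppose that the conclusion fails for every $(\beta,z)$, and let
$$E=\{\|\theta_n\|_\infty<c(q/n)^{\beta_2/(2\beta_2+d)}\}.$$
Taking $f=0$ and $\beta=\beta_2$ gives $\mathbb P_0(E)\ge3/4$ for large $n$. On $E$, the error at $f_{j(\beta),z}$ is at least $c(q/n)^{\beta/(2\beta+d)}$. Thus $\limsup_n\mathbb P_{f_{j(\beta),z}}(E)\le1/4$ for all $(\beta,z)$.

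Now let $z$ and $1/(2\beta+d)$ be independent and uniform on their ranges. The law of $j(\beta)$ is within $o(1)$, in total variation, of the uniform law on its range $\mathcal J$, and $|\mathcal J|\asymp\log n$. Fatou's lemma yields
$$\limsup_n\frac1{|\mathcal J|}\sum_{j\in\mathcal J}\int_\Omega\mathbb P_{f_{j,z}}(E)\,dz\le\frac14.\tag{16}$$

Let $F_z$ be the event that, for every $j\in\mathcal J$, the cube $U_j(z)$ contains at most $4n2^{-jd}$ design points. The maximal dyadic cubes violating this bound are disjoint, so their total volume is at most $1/4$. Hence $\int\mathbb P_0(E\cap F_z)\,dz\ge1/2$.

Fix $z$. Let $\chi_i$ be the indicator that $X_1,\dots,X_i$ satisfy the bounds defining $F_z$; it is determined before $\xi_i$ is drawn. With $u_j=f_{j,z}/\sigma$, define under $\mathbb P_0$
$$M_j=\exp\sum_i\chi_i\big(u_j(X_i)\xi_i-u_j(X_i)^2/2\big).$$
Then $\mathbb E_0M_j=1$, and on $F_z$ the variable $M_j$ is the likelihood ratio of $f_{j,z}$. For $j\le j'$ and small $c_0$,
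$$\sum_i\chi_iu_j(X_i)u_{j'}(X_i)\le\frac{4n2^{-j'd}a_ja_{j'}}{\min\sigma^2}\le\frac q2\,2^{-(j'-j)d/2}.$$
The product $M_jM_{j'}$ is the exponential of this sum times a positive variable of mean one. By convexity, $\operatorname{Cov}_0(M_j,M_{j'})\le2^{-|j-j'|d/2}e^{q/2}$. The average $\bar M$ over $j\in\mathcal J$ therefore has variance $O((\log n)^{-1/2})$, uniformly in $z$. The average in (16) is at least
$$\int_\Omega\mathbb E_0[\bar M\mathbf 1_{E\cap F_z}]\,dz\ge\tfrac12-o(1),$$
a contradiction.

### 3.4 Proofs of the propositions and of Lemma 2

#### 3.4.1 Proof of Proposition 1

Let $q=\log\ell$. Consider the pair $(j,m)$, where $2^{-j}$ is within a factor $2$ of $(q/(\varepsilon_nn))^{1/(2\beta+d)}$. The audit uses this pair when $n$ is large, and
$$2^{-j\beta}+\sqrt q\,2^{-(J-j)d/2}\le C\rho_n.$$
For every cube $U$ of level $j$, kept or not, put $e_U=\sup_U|P_U-f|$ and $e_U'=\sup_U|P_U'-f|$.

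Rescale $U$ to the unit cube. The normalized Gram matrix of the monomials at the nodes converges to a positive definite matrix, because $J-j\to\infty$. The fit reproduces the Taylor polynomial of $f$, whose remainder is $O(2^{-j\beta})$. The noise contributes a polynomial with centred Gaussian coefficients of variance $O(2^{-(J-j)d})$, and this variance is divided by $\ell$ for $P'_U$. Hence
$$\|e_U\|_{(q)}\le C\rho_n,\qquad\|e_U'\|_{(\ell)}\le C\big(2^{-j\beta}+2^{-(J-j)d/2}\big)\le C\rho_n.$$
Define
$$\bar e=\Big(2^{-(j-j_1)d}\sum_Ue_U^q\Big)^{1/q},\qquad e'=\max_Ue_U'.$$
There are $2^{jd}\le n$ cubes, so
$$\|\bar e\|_{(q)}\le C2^{j_1d/q}\rho_n\le C\rho_n,\qquad\|e'\|_{(\ell)}\le Cn^{1/\ell}\rho_n\le C\rho_n.$$
Let $\zeta$ be the largest value of $|y_{j',r}-f(x_{j',r})|$ over all candidates and all pairs $(j',r)$. It is bounded by a maximum of at most $2N\ell^2$ absolute values of Gaussian means, and $\|\zeta\|_{(q)}\le n^{-1/2}\ell^C=o(\rho_n)$.

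Take a candidate $g$ on $I$. Put $v_U=\max_{G\cap U}|g-f|$ and $v=\max_{U\subset I}v_U$, attained at $U(g)$. Clearly $\widehat E(g)\le v+\zeta$.

For the other direction, let $U^\circ$ be the kept cube with the smallest $e_U$. Since $2^{(j-j_1)d}$ cubes are kept, $e_{U^\circ}\le\bar e$. The score of a cube $U$ in Step 1 differs from $v_U$ by at most $e_U$. If $U(g)$ is not kept, then $U^\circ$ has at least as high a score, so $v_{U^\circ}\ge v-e_{U(g)}-\bar e$. In either case some kept cube has $v_U\ge v-e_{U(g)}-\bar e$. Step 2 loses at most $2e'$ and Step 3 at most $\zeta$. Thus
$$\widehat E(g)\ge v-e_{U(g)}-\bar e-2e'-\zeta .$$

The cube $U(g)$ depends only on $f$ and the batches, so it is independent of the variables $e_U$. Therefore
$$\big\|\max_ge_{U(g)}\big\|_{(q)}\le N^{1/q}\max_U\|e_U\|_{(q)}\le C\rho_n.$$
No maximum of $e_U$ over all cubes is needed, which is why $\log n$ does not appear in $\rho_n$. We conclude that $\|\Delta_n\|_{(q)}\le C\rho_n$. Since $q\to\infty$, the proposition follows.

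#### 3.4.2 Proof of Proposition 2

**Choice of the parameters.** Put $\sigma_I=\max_{I^+}\sigma$ and define $L_I$ by $L_I^{d/\beta}=\max_{I^+}L_n^{d/\beta}+\ell^{-d-1}$. Let $h_I$ be the largest bandwidth of the grid with $L_Ih_I^\beta\le\psi_n$. Then $L_Ih_I^\beta=(1+o(1))\psi_n$ and $\ell^{-C}\le h_I/h_n\le\ell^C$.

If the closure of $I$ does not meet $\partial\Omega$, use the kernel of Lemma 1(b) and put $a_I=\sigma_I^2L_I^{d/\beta}$. Otherwise, use a kernel of Lemma 1(c) whose orthant points into $\Omega$, and put $a_I=\ell\sigma_I^2L_I^{d/\beta}$. In both cases $x+h_IU_K\subset I^+$ for $x\in I$ and large $n$.

The boundary blocks have total volume $O(\ell^{-d-3})$, so
$$W_n:=\sum_I|I|a_I=(1+o(1))V_n.$$
The integers $t_I=\lceil(T-B)|I|a_I/W_n\rceil$ form an allocation. Put $\mu_I=t_Iu/(n|I^+|)$ and $\tau_I=\sigma_I(n\mu_Ih_I^d)^{-1/2}$. Since $\mu_I\ge(1+o(1))a_I/V_n$,
$$\tau_I^2\,\kappa\log n\le(1+o(1))\frac{\kappa V_n\log n}{n(L_Ih_I^\beta)^{d/\beta}}=(1+o(1))\psi_n^2.\tag{17}$$
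On boundary blocks this bound can be divided by $\ell$.

**Decomposition.** Let $c_I$ be the mean of $f$ on $I^+$, and $F_x(v)=K(v-x/h_I)$. For a bounded function $F$, put
$$Z_I(F)=\frac1{\sigma_I(n\mu_Ih_I^d)^{1/2}}\sum_{i=1}^{t_Iu}\Big(F(X_i/h_I)(Y_i-c_I)-\mathbb E_f\big[F(X_i/h_I)(Y_i-c_I)\big]\Big).$$
For $x\in G\cap I$,
$$g_I(x)-f(x)=\Big(\int K(v)f(x+h_Iv)\,dv-f(x)\Big)+\tau_IZ_I(F_x)+(\bar Y-c_I)\Big(1-\frac{\sum_iF_x(X_i/h_I)}{n\mu_Ih_I^d}\Big).\tag{18}$$

**The bias.** On the window $U=x+h_IU_K$, condition (2) gives $[f]_{\beta,U}\le\max_{z\in U}L(z)(h_n\ell^C)^{\eta(z)}$. If $\eta(z)\le\ell^{-1/2}$, the quantity under the maximum is $(1+o(1))L_n(z)$. Otherwise it is at most $Ce^{-c\sqrt\ell}\le L_I$. The first term of (18) is therefore bounded in absolute value by $(1+o(1))b(K)\psi_n$.

**The stochastic term.** Given $X_i$, the variable $W=Y_i-c_I$ is Gaussian with mean $o(1)$ and variance at most $\sigma_I^2$. For $\lambda=o(1)$ we thus have
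$$\mathbb E_f[e^{\lambda W}-1-\lambda W\mid X_i]\le(1+o(1))\lambda^2\sigma_I^2/2.$$
We use this together with $\log\mathbb Ee^{Z-\mathbb EZ}\le\mathbb E[e^Z-1-Z]$ and $n\mu_Ih_I^d\ge n^c$. It follows that
$$\mathbb E_fe^{yZ_I(F)}\le\exp\big((1+o(1))y^2\|F\|_2^2/2\big)\qquad\text{for }|y|\le\ell,\ \|F\|_\infty\le C.$$

Consider at most $n^{a+o(1)}$ pairs $(I,F)$ with $\|F\|_\infty\le C$ and $\|F\|_2\le v$, where $a,v>0$ are fixed. Taking $y=\pm\sqrt{2a\log n}/v$, we obtain
$$\mathbb P_f\big(\max|Z_I(F)|>zv\sqrt{2a\log n}\big)\le n^{2a(1-z)+o(1)},$$
with $o(1)$ independent of $z>0$. Integration in $z$ gives
$$\max|Z_I(F)|\le\big(v\sqrt{2a}+o_*(1)\big)\sqrt{\log n}.\tag{19}$$

In each block take a net of mesh $h_I/\ell$. These nets have $n^{\kappa/2+o(1)}$ points in all, and we apply (19) to them with $a=\kappa/2$ and $v=\|K\|_2$. If $x'$ is the net point of $I$ nearest to $x\in G\cap I$, then $\|F_x-F_{x'}\|_2=o(1)$, by continuity of translations in $L_2$. Since $|G|\le n^{2d}$, (19) applies to these differences with $a=2d$ and arbitrarily small $v$. Hence, over the blocks that use a given kernel $K$,
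$$\max_I\max_{x\in G\cap I}|Z_I(F_x)|\le(\|K\|_2+o_*(1))\sqrt{\kappa\log n}.$$
By (17), the second term of (18) is at most $(\|K\|_2+o_*(1))\psi_n$ in absolute value on interior blocks, and $o_*(1)\psi_n$ on boundary blocks.

**The last term.** For each $p$ we have $\|\max_I|\bar Y-c_I|\|_{(p)}\le n^{-1/2}\ell^C$. The other factor is $o_*(1)$ uniformly in $I$ and $x\in G\cap I$, by the proof of (19) with the constant $\sigma_I$ in place of $Y_i-c_I$. The product is $o_*(1)\psi_n$.

Adding the three bounds and using Lemma 1(b) and (c) proves the proposition.

#### 3.4.3 Proof of Lemma 2

Clearly $\|f\|_\infty\le Q$ for large $n$. Let $|\nu|=m$ and $x\in U_k$. For points $v,v'$ at distance $t$,
$$|\partial^\nu\varphi(v)-\partial^\nu\varphi(v')|\le\min(t^\alpha,Ct)\le(1+o(1))\,t^{\alpha+\eta(x)}.$$
Indeed, if $\alpha=1$ then $\eta=0$. If $\alpha<1$, a geometric mean of the two bounds gives the factor $C^{\eta(x)/(1-\alpha)}=1+o(1)$. Moreover,
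$$\psi_nh_k^{-s(x)}=L_kh_k^{-\eta(x)}\le L(x)(h_n/h_k)^{\eta(x)}=(1+o(1))L(x).$$
The factor $1-\delta$ in $\varphi_{k,z}$ absorbs these terms. For large $n$ and all $y\in\mathbb R^d$,
$$|\partial^\nu\varphi_{k,z}(x)-\partial^\nu\varphi_{k,z}(y)|\le L(x)|x-y|^{s(x)-m}.\tag{20}$$

This proves (2) unless $x$ and $y$ lie in the supports of two different bumps. In that case $|x-y|\ge H/(2\ell)$, which is of larger order than $\max_kh_k$. Apply (20) to $x$ and a point outside the support of its bump at distance at most $Ch_k$. We get
$$|\partial^\nu f(x)|\le L(x)(Ch_k)^{s(x)-m}\le\tfrac12L(x)|x-y|^{s(x)-m}.$$
The same bound holds with $x$ and $y$ exchanged, and (2) follows.

## 4 Appendix

*Proof of Lemma 1.* Clearly $A>0$, and $A<\infty$ by (10). For an integer $R\ge1$, let $A_R\ge A$ be the value of (3) with $\mathbb R^d$ replaced by $U=[-R,R]^d$.

(a) Let $g$ be admissible for $A_R$. By (10), its derivatives up to order $m$ are bounded independently of $R$. Take $\chi\in C_c^\infty((-1,1)^d)$ with $0\le\chi\le\chi(0)=1$, and let $\tilde g=g\,\chi(\cdot/R)$, extended by zero.

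For $|\nu|=m$, Leibniz's formula writes $\partial^\nu\tilde g$ as $\chi(\cdot/R)\partial^\nu g$ plus terms that are $O(1/R)$ together with their gradients. The function $\chi(\cdot/R)$ has $\alpha$-Hölder constant $O(R^{-\alpha})$. Hence $[\tilde g]_{\beta,U}\le1+CR^{-\alpha}$. The same bound holds on $\mathbb R^d$, because $\tilde g$ vanishes near $\partial U$ and projection onto $U$ does not increase distances.

Also $\|\tilde g\|_2\le1$ and $\tilde g(0)=g(0)$. It follows that $A_R\to A$. Dividing $\tilde g$ by $1+CR^{-\alpha}$ and mollifying, which increases neither the seminorm nor the norm, proves (a).

(b) Fix $R$ with $A_R<(1+\delta)A$. Let $\mathcal H$ be the space of $g\in C^m(U)$ with $[g]_{\beta,U}<\infty$. On the diagonal of $\mathcal H\times L_2(U)$, the functional $(g,g)\mapsto g(0)$ is dominated by the seminorm
$$(g_1,g_2)\mapsto A_R\max([g_1]_{\beta,U},\|g_2\|_2).$$
By the Hahn–Banach theorem it has a dominated extension $\Phi(g_1)+\int K_0g_2$, where $K_0\in L_2(U)$. Domination implies $|\Phi(g)|\le(A_R-\|K_0\|_2)[g]_{\beta,U}$. Therefore $b(K_0)+\|K_0\|_2\le A_R$. In particular,
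$$\int K_0P=P(0)\quad\text{for all polynomials }P\text{ of degree at most }m.\tag{21}$$

The $L_2(U)$ projections of $K_0$ onto the polynomials of increasing degree, at least $m$, satisfy (21) and converge to $K_0$. For a fixed degree, (21) is a linear system with rational coefficients, so its rational solutions are dense among its solutions. Thus there are kernels $K$ on $U$ that satisfy (21) and are arbitrarily close to $K_0$ in $L_2$. Subtracting from $g$ its Taylor polynomial at $0$ shows that $b(K)\le b(K_0)+C_R\|K-K_0\|_2$. This proves (b).

(c) On the unit cube of the orthant, (21) has a polynomial solution with rational coefficients, since the Gram matrix of the monomials is rational and invertible. This kernel has $b(K)<\infty$ by Taylor's formula. Replacing it by $t^{-d}K(\cdot/t)$ multiplies $b(K)$ by $t^\beta$, and a small rational $t$ gives (c). ∎
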